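# A Short Proof of Exact Recovery for Matrix Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Yan, Donoho and Boyd stated an exact recovery guarantee for matrices indexed by the nodes of a graph and having a low-rank graph Fourier transform. We show that the statement is false as printed, even under uniform sampling. We then give a short proof of a corrected statement with the same threshold $C\mu\frac rn\log^2(Nn)$ and the same failure probability, for a modified coherence $\mu$. It covers unequal sampling rates and completely unobserved matrices. It contains the original statement for entry sampling with comparable rates on a graph of low coherence. The proof has one lemma, which says that a golfing step contracts one norm. It needs neither a near-isometry estimate on the tangent space nor entrywise concentration.

## 1. Introduction

The frames of a medical scan and the user profiles in a social network are collections of related matrices. Sun, Yan, Donoho and Boyd (13) model such data as a matrix network and fill in missing entries by minimizing nuclear norms in the spectral space of the graph. Their main result, Theorem 1 of (13), asserts exact recovery whenever the average sampling rate exceeds a threshold.

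That assertion cannot be proved as printed. For example, join two nodes by an edge, and put the all-ones matrix on the first and the zero matrix on the second. This network has spectral rank one and coherence one. Observing the second node reveals half of all entries, but shows only zeros.

This paper makes two contributions.

The first is a corrected theorem, with counterexamples showing that corrections are necessary. We keep the linear dependence on rank, the two logarithms and the superpolynomially small failure probability. We add no joint incoherence assumption.

The second is a simpler proof, whose only probabilistic tool is the matrix Bernstein inequality. It rests on two observations. For a suitable norm, the entries of a tangent matrix are bounded deterministically, so they need not be tracked. Also, every matrix unit lies in the unit ball of that norm, so the iteration that proves optimality proves uniqueness as well.

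## 2. Related work

Exact completion by nuclear norm minimization began with Candès and Recht (4). Gross (8) introduced the golfing scheme, which is used in (11; 13) and in the recent exposition (1). Our iteration is golfing, read against a feasible perturbation. Discarding unsuccessful batches is also an idea of Gross, used again in (3).

The closest argument is that of Chen (5), who removed joint incoherence by tracking row and column norms. Our norm builds on that idea. Chen's proof uses a certificate criterion and four concentration lemmas: a near-isometry on the tangent space, a spectral norm bound, a row and column bound, and an entrywise bound. We dispense with the first and the last, and prove the other two together.

Under uniform entry sampling, network completion is tensor completion under a unitary transform. Guarantees are known for the discrete Fourier transform (16) and for other transforms (12; 7), so in that case the contribution is the proof. The argument of (7), for instance, uses two propositions, three norm lemmas and an operator estimate on the tangent space. Matching coherence to unequal sampling rates (10) and using operator norm coherences for block sampling (2) are ideas from compressed sensing.

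For a single matrix, the second logarithm was reduced in (6) and recently removed by Hariri (9) and Yan et al. (15). The proof in (9) uses trace moments and cumulants. The proof in (15) uses U-statistics and a noncommutative Rosenthal inequality to iterate a combined row, column and entrywise norm. Both need a separate estimate on the tangent space. We do not attempt their sharper rate.

## 3. Mathematical definitions

**Matrix network.** A matrix network $A$ assigns a matrix $A(i)\in\mathbf C^{n\times n}$ to each of the $N$ nodes of a weighted graph. We assume $Nn\ge2$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle X,Y\rangle=\operatorname{Tr}(X^*Y)$.

**Graph Fourier transform.** Let $U$ be a unitary matrix whose rows $u_k$ are eigenvectors of the normalized Laplacian. Set
$$\hat A(k)=\sum_iU(k,i)A(i),\qquad \nu=\max_k\|u_k\|_\infty .$$
Our recovery proof uses only that $U$ is unitary.

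**Spectral subspaces.** Throughout, $A\neq0$ and each $\hat A(k)$ has rank at most $r$. Given a compact SVD $\hat A(k)=V_1(k)\Sigma(k)V_2(k)^*$, put
$$P_j(k)=V_j(k)V_j(k)^*,\qquad S(k)=V_1(k)V_2(k)^*,\qquad \mu(V_j(k))=\frac nr\max_a\|P_j(k)e_a\|^2 .$$
The averaged coherence of (13) is
$$\mu=\max_{j=1,2}\sum_k\|u_k\|_\infty^2\,\mu(V_j(k)).$$

## 4. Completion problem and sampling schemes

Fix rates $p_i\in[0,1]$ with average $p>0$, and let $B=\{i:p_i=0\}$. The statement in (13) can be read in two ways, and we treat both.

- In **entry sampling**, each entry of $A(i)$ is observed independently with probability $p_i$.
- In **node sampling**, each whole matrix $A(i)$ is observed independently with probability $p_i$.

For weights $w_k>0$, consider
$$\text{minimize}\quad\sum_kw_k\|\hat M(k)\|_*\qquad\text{subject to}\quad M=A\ \text{ on the observed entries.}\tag{P}$$
Constant weights give the program of (13). We use the constraint from Section 4 of that paper, since its theorem carries a stray factor $1/p$ on one side.

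**The original claim.** Theorem 1 of (13) asserts that, for all rates with $p>C\mu\frac rn\log^2(Nn)$, the program with constant weights has the unique solution $A$ with probability $1-(Nn)^{-\gamma}$, where $\gamma=\log(Nn)/16$. Section 6 refutes this under both readings.

## 5. Exact recovery guarantee

**Definition 5.1.** *The weights are admissible if, for all $k$,*
$$|U(k,i)|^2\le w_k^2\,p_i/p\quad(i\notin B),\qquad |U(k,i)|\le w_k\quad(i\in B).$$
*With $\Gamma_j=\sum_kw_k^2P_j(k)$, the diagonal and operator coherences are*
$$\mu_w=\frac nr\max_{j,a}\,(\Gamma_j)_{aa},\qquad \mu_w^{\rm op}=\frac nr\max_j\|\Gamma_j\|.$$

**Theorem 1.** *Let the rates be arbitrary and the weights admissible, and let $C=10^5$. Assume one of the following.*

*(i) Entries are sampled, $B=\emptyset$, and $p\ge C\mu_w\frac rn\log^2(Nn)$.*

*(ii) Entries or nodes are sampled, $|B|\le \dfrac{n}{24\mu_w^{\rm op}r}$, and $p\ge C\mu_w^{\rm op}\frac rn\log^2(Nn)$.*

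*Then $A$ is the unique solution of* (P) *with probability at least $1-(Nn)^{-\gamma}$, where $\gamma=\log(Nn)/16$.*

**Relation to the original claim.** Note that $\mu_w\le\max_j\sum_kw_k^2\mu(V_j(k))$. Theorem 1 therefore specializes as follows.

- *The original program.* In case (i), take $w_k^2=\nu^2p/\min_ip_i$. Recovery holds when
$$\min_ip_i\ge C\bar\mu\frac rn\log^2(Nn),\qquad \bar\mu=\nu^2\max_j\sum_k\mu(V_j(k)).$$
Here $\bar\mu$ is the upper bound on $\mu$ already noted in (13).

- *The original statement.* Suppose also that $\min_ip_i\ge\alpha p$ and $\nu^2\le\beta/N$. Then $\bar\mu\le\beta\mu$, because $\|u_k\|_\infty^2\ge1/N$. So the original claim holds with constant $C\beta/\alpha$. Cycles with the discrete Fourier basis have $\beta=1$, and chains have $\beta\le4$.

- *The original coherence on any graph.* For entry sampling at equal rates, $w_k=\|u_k\|_\infty$ is admissible and gives $\mu_w\le\mu$. The original threshold is thus correct for this weighted program.

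- *Missing matrices.* If the nonzero rates are equal, then $w_k=\nu$ is admissible and case (ii) applies to the original program. For independent uniformly random $r$-dimensional subspaces, as in the synthetic experiments of (13), matrix Bernstein gives $\|\sum_kP_j(k)\|=O(Nr/n+\log n)$ with high probability. Hence $\mu_w^{\rm op}=O(\nu^2N)$ once $Nr\ge n\log n$.

**Proof sketch.** The complete proof is in the appendix. It has three steps.

- We define a norm $\Phi$ that dominates the spectral norm. One batch of observations contracts $\Phi$ by a factor $4$ with high probability.
- We split a feasible perturbation $\Delta$ into its tangent part $\Delta_T$ and normal part $\Delta_\perp$. If $\Phi(X)\le1$, then $m$ successful batches give
$$|\langle X,\Delta_T\rangle|\le\tfrac13\|\Delta_\perp\|_*+4^{-m}\|\Delta_T\|_*.$$
- Taking $X$ to be each matrix unit bounds $\Delta_T$ by $\Delta_\perp$. Taking $X=S$ then shows that every nonzero $\Delta$ increases the objective.

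## 6. Counterexamples

Let $v=(1,\dots,1)^*/\sqrt n$. In the first two examples, $A$ equals $vv^*$ at node $0$ and vanishes elsewhere. Then $\hat A(k)=U(k,0)vv^*$ and $r=1$. For any proposed constant $C$, we take $n$ large enough.

**The average rate is not sufficient.** Take a single edge, or a fixed cycle with the discrete Fourier basis, so that $\mu=1$. Let $p_0=0$ and all other $p_i=1$. Then $p\ge1/2$ exceeds the claimed threshold, yet the minimizer is zero under either sampling scheme. With $p_0=n^{-3}$, this still happens with probability at least $1-1/n$.

Under node sampling, even equal rates $p_i=1/2$ miss node $0$ with probability $1/2$. So node sampling needs a stronger coherence than $\mu$, as in case (ii).

**The averaged coherence is not sufficient with constant weights.** Let $\ell=8n+1$. Take a chain on $1,\dots,\ell$ with unit weights, and join two further nodes $0,0'$ to node $1$ with weight $1/2$ each. One eigenvector of the normalized Laplacian is $(e_0-e_{0'})/\sqrt2$, with eigenvalue $1$. The others are
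$$j\mapsto c_k\sqrt{\deg j}\,\cos(\pi kj/\ell),\qquad 0\le k\le\ell,$$
where $0'$ is read as $0$, and $c_k^2=1/\ell$ except that $c_0^2=c_\ell^2=1/(2\ell)$. Their eigenvalues are $1-\cos(\pi k/\ell)$. Since $\ell$ is odd, the spectrum is simple. Also $\mu\le\frac12+2(\ell+1)/\ell\le4$.

For $M$ supported on $\{0,0'\}$,
$$\sqrt2\sum_k\|\hat M(k)\|_*=\|M(0)-M(0')\|_*+\kappa\|M(0)+M(0')\|_*,\qquad \kappa=\sum_kc_k>2\sqrt n .$$
Sample entries at the uniform rate $p=1/(2\sqrt n)$, which exceeds the claimed threshold. With probability at least $1-np^2=3/4$, no position in the first row is observed at both $0$ and $0'$. In that event, for each position in this row, subtract $1/n$ from $A$ at one of the two nodes where it is unobserved. The resulting $M$ is feasible.

The difference $M(0)-M(0')$ has changed by one row with entries $\pm1/n$, so the first term grows by at most $n^{-1/2}$. The sum $M(0)+M(0')$ is $vv^*$ with its first row erased. So the second term falls by
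$$\kappa\bigl(1-\sqrt{1-1/n}\bigr)\ge\frac{\kappa}{2n}>n^{-1/2}.$$
Thus $A$ is not a minimizer.

**The bound on $|B|$ is sharp up to its constant.** Take the cycle on $0,\dots,2n-1$ with the discrete Fourier basis and $w_k=\nu$. Let $\hat A(k)=\hat A(k+n)=v_kv_k^*$ for an orthonormal basis $v_0,\dots,v_{n-1}$. Then $\Gamma_j=I/n$, so $\mu_w^{\rm op}=r=1$. By periodicity, $A$ vanishes at the odd nodes. Observing exactly those nodes gives $p=1/2$ and $|B|=n$, and recovery fails.

## 7. Discussion

The argument in (13) takes the sampling operator, divided by the average rate, to have the identity as its mean on the tangent space. This fails in general when the rates differ. The second counterexample exposes a separate problem: a single localized eigenvector can defeat the unweighted program while barely changing $\mu$.

Completely unobserved matrices can nevertheless be recovered. The relevant quantities are the two matrices $\Gamma_j$. Small diagonal entries allow missing entries to be recovered, and a small operator norm allows missing matrices to be recovered. One computation proves both facts.

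# Appendix: Proof of the Exact Recovery Guarantee

We use the matrix Bernstein inequality (14, Theorem 1.6). Let $Y_\omega$ be finitely many independent, centered $d_1\times d_2$ random matrices with $\|Y_\omega\|\le R$. If both $\sum\mathbf EY_\omega Y_\omega^*$ and $\sum\mathbf EY_\omega^*Y_\omega$ have norm at most $\sigma^2$, then for $t\ge0$,
$$\mathbf P\Bigl[\bigl\|\textstyle\sum Y_\omega\bigr\|\ge t\Bigr]\le(d_1+d_2)\exp\Bigl(-\frac{t^2/2}{\sigma^2+Rt/3}\Bigr).$$

**Block-diagonal notation.** We regard a stack $X(1),\dots,X(N)$ as a block-diagonal $Nn\times Nn$ matrix. These matrices form a space of dimension $d=Nn^2$ that contains $P_1$, $P_2$ and $S$. The orthogonal projection onto the tangent space is
$$P_TX=P_1X+XP_2-P_1XP_2 .$$

In case (i), set $\rho=\mu_wr/n$ and $\mathcal F=\{e_1e_1^*,\dots,e_ne_n^*\}$. In case (ii), set $\rho=\mu_w^{\rm op}r/n$ and $\mathcal F=\{I_n\}$. Define
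$$J=\begin{pmatrix}w_1I_n\\ \vdots\\ w_NI_n\end{pmatrix},\qquad D_i=\operatorname{diag}_k\Bigl(\frac{U(k,i)}{w_k}I_n\Bigr),\qquad \tau_i=\|D_i\|.$$
Both $D_i$ and $D_i^*$ commute with all block-diagonal matrices. Admissibility says that $\tau_i^2\le p_i/p$ off $B$ and $\tau_i\le1$ on $B$. Since $U$ is unitary and $J^*P_jJ=\Gamma_j$,
$$\sum_iD_i^*JJ^*D_i=I,\qquad \|P_jJF\|\le\sqrt\rho\quad(F\in\mathcal F).\tag{A.1}$$

A *cell* $\omega=(i,a,b)$ is a unit of sampling. The index sets $a,b$ are singletons under entry sampling, and both equal $\{1,\dots,n\}$ under node sampling. Let $I_a$ be the coordinate projection onto $a$. For block-diagonal $Z$, put
$$Z[i]=J^*D_i^*ZJ=\sum_k\overline{U(k,i)}\,w_kZ(k),\qquad Z_\omega=I_aZ[i]I_b,\qquad \Pi_\omega Z=D_i(I_N\otimes Z_\omega).$$
Fourier inversion gives $\sum_\omega\Pi_\omega Z=Z$.

**One contraction.** Define the norm
$$\Phi(X)=\max_{F\in\mathcal F}\ \max\Bigl\{\|X\|,\ \frac{\|FJ^*XP_2\|}{\sqrt\rho},\ \frac{\|P_1XJF\|}{\sqrt\rho}\Bigr\}.$$
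Let $m=\lceil\log_4(2d)\rceil$, $q_i=p_i/(2m)$ and $q=p/(2m)$. A *batch* contains each cell $(i,a,b)$ independently with probability $q_i$. Its residual operator is
$$\mathcal WZ=Z-\sum_{\omega\in\text{batch}}q_i^{-1}\Pi_\omega Z .$$

**Lemma.** *For each fixed block-diagonal $X$,*
$$\mathbf P\bigl[\Phi(\mathcal WP_TX)>\tfrac14\Phi(X)\bigr]\le\varepsilon:=6d\,e^{-q/(1168\rho)} .$$

*Proof.* We may assume $\Phi(X)=1$. Let $Z=P_TX$. The setup is symmetric under taking adjoints, exchanging $P_1$ with $P_2$, and conjugating $U$.

We start with two deterministic bounds. Since $Z=XP_2+P_1X(I-P_2)$, we have $\|FJ^*Z\|\le2\sqrt\rho$ for $F\in\mathcal F$. Next, for $F,F'\in\mathcal F$,
$$FZ[i]F'=(FJ^*P_1)D_i^*(P_1XJF')+(FJ^*XP_2)D_i^*(P_2JF')-(FJ^*P_1)D_i^*X(P_2JF').$$
Every factor in parentheses has norm at most $\sqrt\rho$, so
$$\|FZ[i]F'\|\le3\rho\tau_i.\tag{A.2}$$
Each $I_a$ is dominated by a member of $\mathcal F$. Hence these two bounds and (A.1) remain true when $F$ or $F'$ is replaced by $I_a$ or $I_b$. In particular, $\|Z_\omega\|\le3\rho\tau_i$. Writing $Z[i]=J^*ZD_i^*J$ and using (A.1), we also get
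$$\sum_\omega Z_\omega Z_\omega^*=\sum_aI_aJ^*ZZ^*JI_a\preceq4\rho I .\tag{A.3}$$
By symmetry, $\sum_\omega Z_\omega^*Z_\omega\preceq4\rho I$.

Now split
$$\mathcal WZ=\sum_{i\in B}D_i(I_N\otimes Z[i])+\sum_{\omega:\,i\notin B}\xi_\omega\Pi_\omega Z,\qquad \xi_\omega=1-q_i^{-1}\mathbf 1_{\omega\in\text{batch}}.\tag{A.4}$$
We will use the identity $J^*D_i(I_N\otimes Q)=QJ^*D_i$, valid for every $n\times n$ matrix $Q$.

The first sum in (A.4) occurs only in case (ii), where $\mathcal F=\{I_n\}$. By this identity, (A.1) and (A.2), each of its terms has $\Phi$-norm at most $\tau_i\|Z[i]\|\le3\rho$. The sum therefore has $\Phi$-norm at most $3\rho|B|\le1/8$.

In the second sum, the $\xi_\omega$ are independent and centered. Both $|\xi_\omega|$ and $\mathbf E\xi_\omega^2$ are at most $1/q_i$, and $\tau_i^2/q_i\le1/q$. We check that Bernstein's inequality applies to each expression in $\Phi$ with $R=3\rho/q$ and $\sigma^2=9\rho/q$.

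- For the first expression, $Y_\omega=\xi_\omega D_i(I_N\otimes Z_\omega)$. Its norm is at most $3\rho\tau_i^2/q_i\le R$. Both variances are at most $4\rho/q$, by (A.3) and its symmetric form.

- For the second, $Y_\omega=\rho^{-1/2}\xi_\omega FZ_\omega H_{ib}$, where $H_{ib}=I_bJ^*D_iP_2$. By (A.1),
$$\|H_{ib}\|\le\tau_i\sqrt\rho,\qquad \sum_{i,b}H_{ib}^*H_{ib}=P_2 .$$
The first of these gives $\|Y_\omega\|\le R$ and, with (A.3), $\sum\mathbf EY_\omega Y_\omega^*\preceq(4\rho/q)I$. For the other variance, (A.2) gives
$$\sum_aZ_\omega^*FZ_\omega=I_bZ[i]^*FZ[i]I_b\preceq9\rho^2\tau_i^2I .$$
Therefore
$$\sum\mathbf EY_\omega^*Y_\omega\preceq\frac{9\rho}{q}\sum_{i,b}H_{ib}^*H_{ib}\preceq\sigma^2I .$$

- The third expression is symmetric to the second.

There are at most $3n$ expressions, each with $d_1+d_2\le2Nn$. Taking $t=1/8$ and a union bound, the second sum in (A.4) has $\Phi$-norm at most $1/8$ except with probability $\varepsilon$. $\square$

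**Proof of Theorem 1.** Draw $2m$ independent batches. Their union contains each cell at node $i$ independently with probability at most $p_i$. By adding further cells independently, we may assume that all batches lie in the observed set.

Fix $X_0$ with $\Phi(X_0)\le1$ and go through the batches in order. Replace the current $X$ by $\mathcal WP_TX$ if $\Phi(\mathcal WP_TX)\le\Phi(X)/4$, and otherwise discard the batch. By the lemma, each batch is discarded with conditional probability at most $\varepsilon$, given the earlier ones. So $m$ or more are discarded with probability at most $\binom{2m}m\varepsilon^m\le(4\varepsilon)^m$. Outside this event we obtain iterates $X_1,\dots,X_m$ with $\|X_t\|\le\Phi(X_t)\le4^{-t}$.

Let $M$ be any feasible network. Put
$$\Delta(k)=w_k\bigl(\hat M(k)-\hat A(k)\bigr),\qquad \Delta_T=P_T\Delta,\qquad \Delta_\perp=\Delta-\Delta_T=(I-P_1)\Delta(I-P_2).$$
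For an observed cell, $\langle\Pi_\omega Z,\Delta\rangle=\langle Z_\omega,M(i)-A(i)\rangle=0$. Hence $\langle\mathcal WZ,\Delta\rangle=\langle Z,\Delta\rangle$ for every batch and every $Z$, and
$$\langle X_{t-1},\Delta_T\rangle=\langle P_TX_{t-1},\Delta\rangle=\langle X_t,\Delta_T\rangle+\langle X_t,\Delta_\perp\rangle .$$
Summing over $t$ gives, simultaneously for all feasible $M$,
$$|\langle X_0,\Delta_T\rangle|\le\frac13\|\Delta_\perp\|_*+\frac1{2d}\|\Delta_T\|_* .\tag{A.5}$$

We apply this to $d+1$ starting points: $S$ and the $d$ matrix units. We have $\Phi(S)\le1$ by (A.1), because $S=P_1SP_2$ and $\|S\|\le1$. The unit $e_xe_y^*$ in block $k$ also has $\Phi\le1$, because $w_k^2\|P_1(k)e_x\|^2$ and $w_k^2\|P_2(k)e_y\|^2$ are at most $\rho$.

Suppose that all $d+1$ runs succeed. The nuclear norm is at most the sum of the absolute values of the entries. Summing (A.5) over the matrix units thus gives $\|\Delta_T\|_*\le\frac d3\|\Delta_\perp\|_*+\frac12\|\Delta_T\|_*$, that is,
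$$\|\Delta_T\|_*\le\frac{2d}3\|\Delta_\perp\|_* .\tag{A.6}$$
Now (A.5) for $S$ gives $|\langle S,\Delta\rangle|=|\langle S,\Delta_T\rangle|\le\frac23\|\Delta_\perp\|_*$.

Let $S'$ be the sign matrix of $\Delta_\perp$, formed from its compact SVD. Its row and column spaces are orthogonal to those of $S$, so $\|S+S'\|\le1$. Pairing $S+S'$ with the stack $(w_k\hat M(k))_k$ yields
$$\sum_kw_k\|\hat M(k)\|_*-\sum_kw_k\|\hat A(k)\|_*\ \ge\ \operatorname{Re}\langle S,\Delta\rangle+\|\Delta_\perp\|_*\ \ge\ \frac13\|\Delta_\perp\|_* .$$
By (A.6), the right side is positive unless $M=A$. So $A$ is the unique solution.

Finally, let $L=\log(Nn)\ge\log2$. Then $m\le4L$, $24d\le e^{7L}$ and $d+1\le e^{3L}\le e^{5L^2}$. Since $p\ge10^5\rho L^2$, the probability that some run fails is at most
$$(d+1)(4\varepsilon)^m=(d+1)(24d)^me^{-p/(2336\rho)}\le e^{33L^2-42L^2}\le e^{-L^2/16}=(Nn)^{-\gamma}.\qquad\square$$
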